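\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SH}{\mathbf{S}_H}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{Prescribed minimal times and one-way controllability\\ for bilinear quantum systems with unbounded drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single-input bilinear quantum system whose drift is any given unbounded operator with a basis of eigenvectors. Once a sequence of levels with unbounded energies is set aside, the minimal times of approximate transfer between the other eigenstates can be given arbitrary finite values, subject only to the triangle inequality, by the choice of a trace class control operator. In particular, every state can be approximately reachable from the first eigenstate in arbitrarily small time while the way back takes a prescribed positive time. The small time reachable sets of these systems are determined exactly.
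\end{abstract}

\section{INTRODUCTION}

\subsection{Control of quantum systems}

A closed quantum system driven by one external field obeys an equation of the form
\begin{equation}\label{EQ_main}
\frac{d}{dt}\psi=(A+u(t)B)\psi .
\end{equation}
The state $\psi$ lies in the unit sphere $\SH$ of an infinite dimensional complex Hilbert space $H$. The control $u$ is real and piecewise constant, with no bound on its amplitude.

\begin{assumption}\label{ASS_1}
The operators $A$ and $B$ are skew-adjoint, and
\begin{enumerate}
\item $H$ has a Hilbert basis $(\phi_k)_{k\in\mathbf N}$, $\mathbf N=\{1,2,\dots\}$, with $A\phi_k=\ii\lambda_k\phi_k$;
\item $B$ is bounded.
\end{enumerate}
\end{assumption}

Let $\Upsilon^u_t$ be the propagator of (\ref{EQ_main}), and let $\mathcal R_{<T}(\psi_0)$ be the set of all states $\Upsilon^u_t\psi_0$ with $0\le t<T$. The \emph{minimal time} from $\psi_0$ to $\psi_1$ is
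$$
\T(\psi_0,\psi_1)=\inf\{T>0 : \psi_1\in\overline{\mathcal R_{<T}(\psi_0)}\}\in[0,+\infty].
$$
The \emph{small time reachable set} from $\psi_0$ consists of the $\psi_1$ with $\T(\psi_0,\psi_1)=0$.

Approximate controllability holds under non-resonance conditions when the time is unconstrained \cite{CMSB}. Much less is known about $\T$. Positive lower bounds are proved in \cite{BCT,BBS} for classes of Schr\"odinger equations, and in \cite{Lonigro} for rank one controls. In the other direction, following the control of phases by Duca and Nersesyan \cite{DN}, Beauchard and Pozzoli \cite{BP1,BP2} found Schr\"odinger equations with several inputs that are approximately controllable in arbitrarily small time. The description of small time reachable sets is raised as a problem in \cite{CP}. In finite dimension, control times are estimated in \cite{AC,Flux}. For random control operators, Chambrion and Mendico \cite{CM} show that these times tend to zero in probability as the dimension grows, provided that the eigenvalues of the drift grow fast enough.

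\subsection{Temporal diameter}

Boussa\"id, Caponigro and Chambrion \cite{BCC} introduced the \emph{temporal diameter} (see also \cite{BCS}), which in our notation is
$$
\rho=\sup_{\psi\in\SH}\T(\phi_1,\psi).
$$
They proved that $\rho>0$ if $A$ is bounded or if $B$ has an eigenvector in the domain of $A$. They also gave an example with $\rho=0$, whose drift is $\ii|\Delta|^\alpha$, $\alpha>5/2$, acting on odd functions on the circle.

In that example $\T$ vanishes identically, and the proof uses a time reversal. The definition of $\rho$, however, involves only trajectories that start at $\phi_1$. It is natural to compare it with
$$
\rho^-=\sup_{\psi\in\SH}\T(\psi,\phi_1),\qquad
\bar\rho=\sup_{\psi_0,\psi_1\in\SH}\T(\psi_0,\psi_1).
$$
Concatenation of controls gives
\begin{equation}\label{EQ_triple}
\max(\rho,\rho^-)\le\bar\rho\le\rho+\rho^- .
\end{equation}
We address the following question: ``Does $\rho=0$ imply $\bar\rho=0$ and, more generally, which minimal times are compatible with a given drift?''

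Let $A$ be unbounded, and let $J\subset\mathbf N$ be such that $(\lambda_k)_{k\notin J}$ is still unbounded. We prove that every nonnegative finite function on $J\times J$ that vanishes on the diagonal and satisfies the triangle inequality is equal to $\T(\phi_j,\phi_k)$ for some trace class $B$ (Theorem~\ref{TH_main}). No growth rate or non-resonance condition is required of the eigenvalues. Moreover, (\ref{EQ_triple}) is the only relation between $\rho$, $\rho^-$ and $\bar\rho$ (Corollary~\ref{COR_triple}). For instance, one can have $\rho=0$ and $\rho^-=+\infty$ with the drift of \cite{BCC}, with the Laplacian of a compact manifold, or with the harmonic oscillator. We also compute all the small time reachable sets of the systems that we construct (Theorem~\ref{TH_reach}).

To our knowledge, no system with $\rho=0<\bar\rho$ was known. Our control operators are compact, and we make no claim about multiplication by a potential.

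\subsection{Content of the paper}

Section~\ref{SEC_finite} contains three finite dimensional constructions, the main one being a channel that can be crossed much faster in one direction than in the other. Section~\ref{SEC_tools} gives the infinite dimensional tools, among them a one-sided speed limit. Section~\ref{SEC_example} states the main theorem, assembles the channels into one system and computes its minimal times. As in \cite{KBG,AC}, time is measured modulo a group of transformations that can be performed arbitrarily fast.

\section{FINITE DIMENSIONAL CONSTRUCTIONS}\label{SEC_finite}

Scalar products are linear in the second variable, and $\kb{x}{y}$ is the operator $\psi\mapsto\langle y,\psi\rangle x$. Inequalities between Hermitian matrices are meant in the sense of quadratic forms. If $\Gamma$ is skew-Hermitian and $\dot\psi=\Gamma\psi$, then the derivative of $\langle\psi,X\psi\rangle$ is $\langle\psi,[X,\Gamma]\psi\rangle$.

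\subsection{A channel with two speeds}

Breaking time reversal symmetry is known to bias transport in quantum walks \cite{Zimboras}. We need a quantitative version of this effect. In the next statement, $Z$ is the position along the channel. The channel is crossed forward in time $\tau$, and (b) prevents a forward crossing in time less than $a$ or a backward crossing in time less than $b$.

\begin{proposition}\label{PRO_channel}
Let $0\le a<\tau$, $b\ge0$ and $\eta>0$. There exist a skew-Hermitian matrix $\Gamma$, a diagonal matrix $Z$ of the same order with entries in $\mathbf Q\cap[0,1]$, and unit vectors $f,g$ with the following properties.
\begin{itemize}
\item[(a)] $Zf=0$, $Zg=g$ and $\|e^{\tau\Gamma}f-g\|\le\eta$.
\item[(b)] If $F\in C^2([0,1],\mathbf R)$ and $c\ge0$ satisfy $-cb\le F'\le ca$, then
$$[F(Z),\Gamma]\le c+\eta\|F''\|_\infty .$$
\end{itemize}
If $a=b$, the entries of $\Gamma$ can be taken purely imaginary.
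\end{proposition}

\begin{proof}
Fix a rational $\theta\in(0,1]$ such that $a'=\tau/(1+2\theta)>a$. Let $M$ be the smallest positive integer with $a'M>b$, so that
$$\kappa=\max\Big(\frac a{a'},\frac b{a'M}\Big)<1 .$$
For $m\in\mathbf Z$, set
$$v_m=\frac1{a'M}\Big(1-\frac{|m|}{M+1}\Big)\quad\mbox{if }0<|m|\le M,$$
and $v_m=0$ otherwise. Then $\sum_m v_m=1/a'$. The function $1+a'M\sum_m v_me^{\ii m\xi}$ is the Fej\'er kernel, whose values lie in $[0,M+1]$. Hence every finite Toeplitz matrix $V=(v_{k-l})$ satisfies
\begin{equation}\label{EQ_V}
-\frac1{a'M}\le V\le\frac1{a'} .
\end{equation}

Let $N$ be a large integer with $\theta N\in\mathbf N$. We index coordinates by $-N\le k\le3N$ and put $s_k=k/N$. Define
$$\zeta(s)=\frac1\theta\int_{s-\theta}^s\min(1,\max(0,r))\,\mathrm dr .$$
This function equals $0$ for $s\le0$ and $1$ for $s\ge1+\theta$, and it maps rationals to rationals. Its derivative takes values in $[0,1]$ and is $1/\theta$-Lipschitz. We set
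$$Z=\mathrm{diag}(\zeta(s_k)),\qquad \Gamma_{kl}=\frac{v_{k-l}}{s_k-s_l}\ \ (k\ne l),$$
and $\Gamma_{kk}=0$. The matrix $\Gamma$ is real and antisymmetric.

\emph{Proof of (a).} Fix a smooth function $\chi\neq0$ supported in $(-\theta,0)$. For $0\le t\le\tau$, the function $\chi_t(s)=\chi(s-t/a')$ is supported in $(-1,3)$. Let $f_t=\gamma_N(\chi_t(s_k))_k$, where $\gamma_N=O(N^{-1/2})$ is chosen so that $\|f_0\|=1$. Put $f=f_0$ and $g=f_\tau$. The vector $g$ is $f$ shifted by $(1+2\theta)N$ places. Therefore $\|g\|=1$, $Zf=0$ and $Zg=g$.

Since $\sum_{m\ne0}v_m/m=0$, Taylor's formula gives
\begin{align*}
(\Gamma f_t)_k&=\gamma_N\sum_{m\ne0}v_m\frac{\chi_t(s_k-m/N)-\chi_t(s_k)}{m/N}\\
&=(\dot f_t)_k+O(N^{-3/2}),
\end{align*}
uniformly in $k$ and $t$. Thus $\|\Gamma f_t-\dot f_t\|=O(1/N)$, and Duhamel's formula yields $\|e^{\tau\Gamma}f-g\|=O(1/N)$.

\emph{Proof of (b).} Let $G=F\circ\zeta$. Then $-cb\le G'\le ca$, and $G'$ is Lipschitz with constant
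$$\ell=\|F''\|_\infty+c(a+b)/\theta .$$
Let $R_\pm$ be the diagonal matrices with entries $r^\pm_k=\max(\pm G'(s_k),0)^{1/2}$, and let
$$W=R_+VR_+-R_-VR_- .$$
By (\ref{EQ_V}), and because $R_+R_-=0$,
$$W\le\frac{R_+^2}{a'}+\frac{R_-^2}{a'M}\le c\kappa .$$
Both $W$ and $[F(Z),\Gamma]$ have zero diagonal. For $k\neq l$,
\begin{align*}
[F(Z),\Gamma]_{kl}&=v_{k-l}\,\frac{G(s_k)-G(s_l)}{s_k-s_l},\\
W_{kl}&=v_{k-l}\,(r_k^+r_l^+-r_k^-r_l^-).
\end{align*}
The number $r_k^+r_l^+-r_k^-r_l^-$ lies between $G'(s_k)$ and $G'(s_l)$: it is their signed geometric mean if they have the same sign, and zero otherwise. In both lines, the factor of $v_{k-l}$ is therefore a value of $G'$ between $s_k$ and $s_l$. The two entries differ by at most $v_{k-l}\ell M/N$, and Schur's test gives
$$[F(Z),\Gamma]\le c\kappa+\frac{\ell M}{a'N}.$$
As $\kappa<1$, this proves (b) for all $N$ above a threshold that depends on neither $F$ nor $c$.

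Finally, if $a=b$ then $M=1$ and $\Gamma$ is tridiagonal. The change of basis $\mathrm{diag}(\ii^k)$ makes its entries purely imaginary and leaves $Z$ unchanged.
\end{proof}

\subsection{Prescribing the spectrum}

Adding a diagonal matrix to $\Gamma$ does not change the commutator in (b). This freedom allows us to place a channel inside any unbounded drift. Results of the following kind are classical for the additive inverse eigenvalue problem, see \cite{Hadeler}.

\begin{proposition}\label{PRO_spectrum}
Let $\Gamma$ be skew-Hermitian of order $n$, and let $\nu_1,\dots,\nu_n$ be real numbers with $\nu_{k+1}-\nu_k>2\|\Gamma\|$. There is a real diagonal matrix $D$ such that $\ii D+\Gamma$ has eigenvalues $\ii\nu_1,\dots,\ii\nu_n$.
\end{proposition}

\begin{proof}
Consider the cube of the $\xi\in\mathbf R^n$ with $|\xi_k-\nu_k|\le\|\Gamma\|$ for all $k$. Each such $\xi$ has increasing coordinates. Let $m(\xi)$ be the ordered list of the eigenvalues of the Hermitian matrix $\mathrm{diag}(\xi)-\ii\Gamma$. By Weyl's inequality, $m$ is continuous and $|m_k(\xi)-\xi_k|\le\|\Gamma\|$. The map $\xi\mapsto\nu+\xi-m(\xi)$ thus sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $m(\xi)=\nu$.
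\end{proof}

\subsection{An averaging estimate}

For a unit vector $p$ and $\vartheta\in\mathbf R$, let
$$R(p,\vartheta)=I+(e^{\ii\vartheta}-1)\kb pp .$$
We produce this operator by a round trip through an auxiliary level, an idea familiar in quantum optics \cite{IKV}. The proof is by resonant averaging, as in \cite{periodic,BCC}.

\begin{proposition}\label{PRO_averaging}
Let $A_0,B_0$ be skew-Hermitian operators on a finite dimensional Hilbert space $E$, let $p\in E$ be a unit vector, and let $\delta,\varepsilon>0$. On the orthogonal sum $E\oplus\mathbf Cw$, with $\|w\|=1$, consider (\ref{EQ_main}) with drift $A_0\oplus\ii\Lambda$ and control operator
$$(B_0\oplus0)+\ii\delta\big(\kb wp+\kb pw\big).$$
There exist $\tau\in(0,\varepsilon]$ and $\Lambda_0$ with the following property. For all real $\Lambda,\vartheta$ with $|\Lambda|\ge\Lambda_0$, there is a piecewise constant $u$ on $[0,\tau]$ such that $\|u\|_{L^1}\le2\pi/\delta$ and
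$$\|\Upsilon^u_\tau\psi-R(p,\vartheta)\psi\|\le\varepsilon\|\psi\|\quad\mbox{for all }\psi\in E .$$
\end{proposition}

\begin{proof}
Choose $\tau\le\varepsilon$ with $\tau\|A_0\|\le\varepsilon/3$. By Duhamel's formula, replacing $A_0$ by $0$ changes the propagator by at most $\varepsilon/3$, so we make this replacement. Take
$$u(t)=\frac{2\pi}{\delta\tau}\cos(\Lambda t+\varphi),$$
with $\varphi=0$ on $[0,\tau/2)$ and $\varphi=\pi-\vartheta$ on $[\tau/2,\tau]$. The vector $y(t)=e^{-\ii\Lambda t\kb ww}\psi(t)$ solves
$$\dot y=u(t)\big(B_0+\ii\delta e^{-\ii\Lambda t}\kb wp+\ii\delta e^{\ii\Lambda t}\kb pw\big)y .$$
On each half of $[0,\tau]$ this reads $\dot y=(S_\varphi+\dot K(t))y$, where
$$S_\varphi=\frac{\ii\pi}\tau\big(e^{\ii\varphi}\kb wp+e^{-\ii\varphi}\kb pw\big),$$
$\dot K=O(1)$ and $K=O(1/|\Lambda|)$, uniformly in $t$ and $\varphi$. The derivative of $e^{-tS_\varphi}y$ is $e^{-tS_\varphi}\dot Ky$. An integration by parts shows that its integral is $O(\|y\|/|\Lambda|)$.

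For large $|\Lambda|$, the map $y(0)\mapsto y(\tau)$ is therefore within $\varepsilon/3$ of $e^{\tau S_{\pi-\vartheta}/2}e^{\tau S_0/2}$. This product sends $p$ first to $\ii w$ and then to $e^{\ii\vartheta}p$, and it fixes the vectors of $E$ orthogonal to $p$. It thus agrees with $R(p,\vartheta)$ on $E$, where the change of variables acts as the identity. It remains to approximate $u$ uniformly by a piecewise constant function bounded by $2\pi/(\delta\tau)$.
\end{proof}

\section{INFINITE DIMENSIONAL TOOLS}\label{SEC_tools}

Throughout this section, $(A,B)$ satisfies Assumption~\ref{ASS_1}.

\subsection{Basic facts}

One has $\T(\psi_0,\psi_1)\le T$ if and only if, for every $\varepsilon>0$, there are $u$ and $t<T+\varepsilon$ with $\|\Upsilon^u_t\psi_0-\psi_1\|<\varepsilon$. Propagators are isometries and controls can be concatenated. It follows that $\T$ is lower semicontinuous on $\SH\times\SH$ and satisfies the triangle inequality.

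The inverse of a propagator of $(A,B)$ is a propagator of $(-A,-B)$ with the same duration. Hence
\begin{equation}\label{EQ_reverse}
\T_{(A,B)}(\psi_0,\psi_1)=\T_{(-A,-B)}(\psi_1,\psi_0).
\end{equation}

\begin{definition}
A unitary operator $U$ is \emph{free} if $\T(\psi,U\psi)=0$ for every $\psi\in\SH$. The pair $(A,B)$ is \emph{real} if all the numbers $\ii\langle\phi_j,B\phi_k\rangle$ are real.
\end{definition}

Products of free operators are free, and so is any unitary operator that is a strong limit of free operators. The next statement gives two situations in which one-way behaviour is restricted. The example of \cite{BCC} belongs to the second.

\begin{proposition}\label{PRO_symmetric}
If $A$ is bounded, the relation $\T(\psi_0,\psi_1)=0$ is symmetric. If $(A,B)$ is real, then $\T(\phi_j,\phi_k)=\T(\phi_k,\phi_j)$ for all $j,k$, and $\rho=\rho^-$.
\end{proposition}

\begin{proof}
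If $A$ is bounded, then $\|\Upsilon^u_t-e^{KB}\|\le t\|A\|$ with $K=\int_0^tu$. So $\T(\psi_0,\psi_1)=0$ exactly when $\inf_K\|e^{KB}\psi_0-\psi_1\|=0$, which is a symmetric condition.

If $(A,B)$ is real, complex conjugation of the coordinates in the basis $(\phi_k)$ transforms $(A,B)$ into $(-A,-B)$. By (\ref{EQ_reverse}), $\T(\psi_0,\psi_1)=\T(\bar\psi_1,\bar\psi_0)$.
\end{proof}

\subsection{A one-sided speed limit}

Our lower bounds come from commutators that are bounded on one side only. The same mechanism underlies Kato's smoothing estimate for the Korteweg--de Vries equation \cite{Kato}.

\begin{proposition}\label{PRO_limit}
Let $H$ be the orthogonal sum of finite dimensional spaces $E_n$, each spanned by some of the $\phi_k$. Let $X\ge0$ be a possibly unbounded self-adjoint operator whose spectral projections commute with $B$ and preserve each $E_n$. Set $q(\psi)=\|X^{1/2}\psi\|^2$, with $q=+\infty$ outside the domain of $X^{1/2}$. Let $c>0$ and $\psi_0,\psi_1\in\SH$.
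\begin{itemize}
\item[(a)] If $[X,A]\le c$ on every $E_n$, then
$$q(\psi_1)\le q(\psi_0)+c\,\T(\psi_0,\psi_1).$$
\item[(b)] If $[X,A]\ge-c$ on every $E_n$, then
$$q(\psi_0)\le q(\psi_1)+c\,\T(\psi_0,\psi_1).$$
\end{itemize}
\end{proposition}

\begin{proof}
The function $q$ is lower semicontinuous and invariant under $e^{KB}$. In case (a), integrating on each $E_n$ and summing over $n$ gives $q(e^{tA}\psi)\le q(\psi)+ct$ for $t\ge0$ and $\psi\in\SH$. For constant $u$ and $m\in\mathbf N$, it follows that
$$q\big((e^{tA/m}e^{tuB/m})^m\psi\big)\le q(\psi)+ct .$$
Trotter's formula \cite[Theorem VIII.30]{RS} and lower semicontinuity give the same bound for $q(e^{t(A+uB)}\psi)$. By concatenation, it holds for $q(\Upsilon^u_t\psi)$ with any control $u$. A second use of lower semicontinuity proves (a). Statement (b) is (a) for the pair $(-A,-B)$, by (\ref{EQ_reverse}).
\end{proof}

\subsection{Strassen's theorem}

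A \emph{transport plan} from $\mu_0$ to $\mu_1$ is a probability measure with first marginal $\mu_0$ and second marginal $\mu_1$. We use the discrete case of \cite[Theorem 11]{Strassen}.

\begin{thm}\label{TH_Strassen}
Let $\mu_0,\mu_1$ be probability measures on a countable set $\Sigma$, and let $\Omega\subset\Sigma\times\Sigma$. There is a transport plan from $\mu_0$ to $\mu_1$ supported in $\Omega$ if and only if $\mu_0(S)+\mu_1(S')\le1$ for all finite $S,S'\subset\Sigma$ with $(S\times S')\cap\Omega=\emptyset$.
\end{thm}

\section{A SYSTEM WITH PRESCRIBED MINIMAL TIMES}\label{SEC_example}

\subsection{Main result}

A \emph{quasi-distance} on a set $J$ is a function $d:J\times J\to[0,+\infty)$ such that $d(j,j)=0$ and $d(j,l)\le d(j,k)+d(k,l)$. It need not be symmetric, and it may vanish off the diagonal.

\begin{thm}\label{TH_main}
Let $A$ be as in Assumption~\ref{ASS_1}. Let $J\subset\mathbf N$ be a nonempty set such that $(\lambda_k)_{k\notin J}$ is unbounded, and let $d$ be a quasi-distance on $J$. There is a skew-adjoint trace class operator $B$ such that
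\begin{equation}\label{EQ_exact}
\T(\phi_j,\phi_k)=d(j,k)\quad\mbox{for all }j,k\in J .
\end{equation}
Moreover $\bar\rho=\sup d$ and, for all $j\in J$ and $\psi\in\SH$,
\begin{align}
\sum_{k\in J}d(j,k)|\langle\phi_k,\psi\rangle|^2&\le\T(\phi_j,\psi)\le\sup_{k\in J}d(j,k),\label{EQ_out}\\
\sum_{k\in J}d(k,j)|\langle\phi_k,\psi\rangle|^2&\le\T(\psi,\phi_j)\le\sup_{k\in J}d(k,j).\label{EQ_in}
\end{align}
The pair $(A,B)$ can be taken real if and only if $d$ is symmetric.
\end{thm}

Conversely, any finite valued $d$ satisfying (\ref{EQ_exact}) is a quasi-distance. If $|\lambda_k|\to\infty$, the hypothesis on $J$ only says that its complement is infinite.

\begin{corollary}\label{COR_triple}
Let $A$ be as in Assumption~\ref{ASS_1} and unbounded. A triple in $[0,+\infty]^3$ is equal to $(\rho,\rho^-,\bar\rho)$ for some skew-adjoint trace class $B$ if and only if it satisfies (\ref{EQ_triple}). One can also choose $B$ so that $\rho=0$ and $\T(\psi,\phi_1)=+\infty$ for a dense set of $\psi\in\SH$.
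\end{corollary}

\begin{proof}
Let $(r,r^-,\bar r)$ satisfy (\ref{EQ_triple}). Choose an infinite set $J\ni1$ with $(\lambda_k)_{k\notin J}$ unbounded. Put $r_1=r_1^-=0$ and, for $k>1$, $r_k=\min(r,k)$ and $r_k^-=\min(r^-,k)$. The formula
$$d(j,k)=\min(\bar r,\,r_j^-+r_k)\qquad(j\ne k)$$
defines a quasi-distance on $J$. It satisfies $\sup_kd(1,k)=r$, $\sup_kd(k,1)=r^-$ and $\sup d=\bar r$, so Theorem~\ref{TH_main} realizes the triple. If $r=0$ and $r^-=+\infty$, then (\ref{EQ_in}) gives $\T(\psi,\phi_1)=+\infty$ whenever $\sum_{k\in J}k|\langle\phi_k,\psi\rangle|^2=+\infty$. Such states are dense.
\end{proof}

\begin{remark}
The two obstructions of \cite{BCC} amount to inequalities $|V(\psi_1)-V(\psi_0)|\le\T(\psi_0,\psi_1)$ for a nonconstant function $V$ on $\SH$. When $\rho=0$, any $V$ satisfying this inequality is constant. No bound of this form can therefore detect the positive times of a system with $\rho=0<\bar\rho$.
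\end{remark}

\subsection{The model}\label{SEC_model}

Fix $A$, $J$ and $d$ as in Theorem~\ref{TH_main}. We split $H$ into sectors. The drift will carry mass between sectors through channels, and the control will act inside each sector.

\emph{Labels.} Let $\mathcal P$ be the convex set of finitely supported probability vectors $x=(x_j)_{j\in J}$. Let $\Sigma\subset\mathcal P$ be the countable subset of those with rational entries. We identify $j\in J$ with the unit mass at $j$.

Call $h:J\to\mathbf R$ \emph{admissible} if $h(k)-h(j)\le d(j,k)$ for all $j,k$, and extend it to $\mathcal P$ by $h(x)=\sum_jx_jh(j)$. The functions $0$, $d(j,\cdot)$ and $-d(\cdot,j)$ are admissible. Hence the Kantorovich type formula
$$d(x,y)=\sup\{h(y)-h(x):h\mbox{ admissible}\}$$
extends $d$ to $\mathcal P$, and
\begin{equation}\label{EQ_convex}
0\le d(x,y)\le\sum_{j,k}x_jy_k\,d(j,k).
\end{equation}

\emph{Channels.} Consider the countably many quadruples $e=(x,y,\tau,m)$ with $x,y\in\Sigma$, $m\in\mathbf N$ and $\tau>d(x,y)$ rational. The case $x=y$ is allowed. For each $e$, let $\Gamma_e,Z_e,f_e,g_e$ be given by Proposition~\ref{PRO_channel} with this $\tau$ and
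\begin{equation}\label{EQ_parameters}
a=d(x,y),\quad b=d(y,x),\quad\eta=\frac1{m(1+a+b)^2}.
\end{equation}

Choose a sequence of distinct indices outside $J$ along which $|\lambda_k|\to\infty$. Split it into disjoint infinite subsequences, one for each $e$ and one for each $x\in\Sigma$. From the subsequence of $e$, extract as many indices as the order of $\Gamma_e$, with eigenvalues at mutual distances larger than $2\|\Gamma_e\|$. Let $E_e$ be the span of the corresponding $\phi_k$.

By Proposition~\ref{PRO_spectrum}, $E_e$ has an orthonormal basis in which
\begin{equation}\label{EQ_block}
A|_{E_e}=\ii D_e+\Gamma_e,\qquad D_e\mbox{ real and diagonal}.
\end{equation}
We use this basis to view $Z_e$ as an operator on $E_e$, and $f_e,g_e$ as vectors of $E_e$. A basis vector on which $Z_e$ takes the value $z$ receives the label $(1-z)x+zy\in\Sigma$.

\emph{Sectors.} Each $\phi_k$ that lies in no $E_e$ is also labelled: by $k$ if $k\in J$, by $x$ if $k$ is in the subsequence of $x$, and arbitrarily otherwise. The labelled vectors form a Hilbert basis $\mathcal B$ of $H$, and each of them is a finite combination of the $\phi_k$.

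The \emph{sector} $H_x$ is the closed span of the vectors with label $x$. It contains vectors $\phi_k$ with $|\lambda_k|$ arbitrarily large. For $e=(x,y,\tau,m)$ we have $f_e\in H_x$ and $g_e\in H_y$. Let $P_x$ be the orthogonal projection onto $H_x$. Every $\psi\in\SH$ defines a probability measure on $\Sigma$,
$$\mu_\psi(x)=\|P_x\psi\|^2 .$$

\emph{The control operator.} Take the nonzero finite combinations, with real rational coefficients, of vectors of $\mathcal B$ that have a common label, and normalize them. Let $(p_n)_{n\in\mathbf N}$ list these unit vectors, each infinitely often. We choose vectors $w_n$ by induction and set $B_0=0$,
$$B_n=\sum_{l=1}^n\frac{\ii}{l!}\big(\kb{w_l}{p_l}+\kb{p_l}{w_l}\big).$$

Write $\mathcal L_N=\mathrm{span}(\phi_1,\dots,\phi_N)$. At step $n$, choose $N_n\ge n$ such that $\mathcal L_{N_n}$ contains $p_1,\dots,p_n$ and $w_1,\dots,w_{n-1}$. Apply Proposition~\ref{PRO_averaging} to the restrictions of $A$ and $B_{n-1}$ to $\mathcal L_{N_n}$, with $p=p_n$, $\delta=1/n!$ and $\varepsilon=1/n$. This gives a threshold $\Lambda_0$. Take for $w_n$ a vector $\phi_k$ in the sector of $p_n$, with $k>N_n$ and $|\lambda_k|\ge\Lambda_0$.

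The operators $B_n$ converge in trace norm. Their limit $B$ is skew-adjoint and commutes with every $P_x$.

\subsection{Time estimates}

In this subsection, $(A,B)$ is the pair just constructed.

\begin{proposition}\label{PRO_free}
Every unitary operator that commutes with all the $P_x$ is free.
\end{proposition}

\begin{proof}
Fix $\vartheta$ and $n$. The space $\mathcal L_{N_n}\oplus\mathbf Cw_n$ is invariant under $A$ and $B_n$, and their restrictions form the system of Proposition~\ref{PRO_averaging}. Let $u$ be the control given there, of duration $\tau\le1/n$. Replacing $B_n$ by $B$ changes its propagator by at most
$$\|u\|_{L^1}\|B-B_n\|\le2\pi\sum_{l>n}\frac{n!}{l!}\le\frac{2\pi}n .$$
Hence, for every unit vector $\psi\in\mathcal L_n$,
$$\|\Upsilon^u_\tau\psi-R(p_n,\vartheta)\psi\|\le\frac{1+2\pi}n .$$
Each vector of the list $(p_n)$ occurs infinitely often, and $\bigcup_n\mathcal L_n$ is dense. So all the $R(p_n,\vartheta)$ are free. By continuity, $R(p,\vartheta)$ is free whenever the unit vector $p$ is a finite real combination of vectors of $\mathcal B$ with a common label.

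Consider the span of finitely many such vectors of $\mathcal B$. On this span, the operators $R(p,\vartheta)$ generate the diagonal unitary matrices and, taking $\vartheta=\pi$, the real orthogonal matrices. By Givens elimination, these two groups generate the whole unitary group of the span. Every such unitary, extended by the identity, is thus free. Finite products of these operators are strongly dense in the group of unitaries that preserve each sector.
\end{proof}

\begin{proposition}\label{PRO_upper}
Let $\psi_0,\psi_1\in\SH$ and $T\ge0$. If some transport plan $\gamma$ from $\mu_{\psi_0}$ to $\mu_{\psi_1}$ is supported in $\{(x,y):d(x,y)\le T\}$, then $\T(\psi_0,\psi_1)\le T$.
\end{proposition}

\begin{proof}
Fix a rational $\tau>T$ and $m\in\mathbf N$. For $(x,y)$ in the support of $\gamma$, write $e=(x,y,\tau,m)$. Summing over this support, define
\begin{gather*}
f=\sum\sqrt{\gamma(x,y)}\,f_e,\qquad g=\sum\sqrt{\gamma(x,y)}\,g_e,\\
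g'=\sum\sqrt{\gamma(x,y)}\,\exp(\tau\Gamma_e)f_e .
\end{gather*}
The spaces $E_e$ are mutually orthogonal, so $\mu_f=\mu_{\psi_0}$, $\mu_g=\mu_{\psi_1}$ and $\|g'-g\|\le1/m$. By Proposition~\ref{PRO_free}, there are free operators $U_0,U_1$ with $U_0\psi_0=f$ and $U_1g=\psi_1$.

Let $Y_s$ be equal to $\exp(-\ii sD_e)$ on each $E_e$ and to the identity on their common orthogonal complement. It is diagonal in $\mathcal B$, hence free. The triangle inequality gives
$$\T\big(f,(Y_{\tau/n}\exp(\tau A/n))^nf\big)\le\tau\qquad(n\in\mathbf N).$$
By (\ref{EQ_block}) and the Lie product formula on each $E_e$, together with dominated convergence, the second argument tends to $g'$. Therefore $\T(f,g')\le\tau$, and $\T(\psi_0,U_1g')\le\tau$. Since $\|U_1g'-\psi_1\|\le1/m$, we conclude by letting $m\to\infty$ and then $\tau\to T$.
\end{proof}

For $F:\mathcal P\to[0,+\infty)$, set
$$X_F=\sum_{x\in\Sigma}F(x)P_x,\qquad q_F(\psi)=\sum_{x\in\Sigma}F(x)\mu_\psi(x).$$

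\begin{proposition}\label{PRO_lower}
Let $\psi_0,\psi_1\in\SH$ and $T=\T(\psi_0,\psi_1)$.
\begin{itemize}
\item[(a)] If $h\ge0$ is admissible, then $q_h(\psi_1)\le q_h(\psi_0)+T$.
\item[(b)] If $h\ge0$ and $-h$ is admissible, then $q_h(\psi_0)\le q_h(\psi_1)+T$.
\item[(c)] Let $F=\Phi(h_1,\dots,h_r)$, where the $h_i$ are admissible and $\Phi\ge0$ is smooth, is nondecreasing in each variable, and has bounded first and second derivatives. If $T=0$, then $q_F(\psi_1)\le q_F(\psi_0)$.
\end{itemize}
\end{proposition}

\begin{proof}
We apply Proposition~\ref{PRO_limit} to the decomposition of $H$ into the spaces $E_e$ and the remaining lines $\mathbf C\phi_k$. For any $F\geq 0$, the spectral projections of $X_F$ are sums of projections $P_x$. They commute with $B$ and preserve this decomposition.

On the lines, $[X_F,A]=0$. For $e=(x,y,\tau,m)$, put $F_e(z)=F((1-z)x+zy)$. By (\ref{EQ_block}),
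$$[X_F,A]=[F_e(Z_e),\Gamma_e]\quad\mbox{on }E_e .$$
Let $a,b,\eta$ be as in (\ref{EQ_parameters}). If $h$ is admissible, then $h_e$ is affine with slope $h(y)-h(x)\in[-b,a]$. Proposition~\ref{PRO_channel}(b) with $c=1$ gives $[h_e(Z_e),\Gamma_e]\le1$. This proves (a) and, applied to $-h$, it proves (b).

In case (c), let $c=\sup\sum_i\partial_i\Phi$ and $c'=\sup\sum_{i,l}|\partial_i\partial_l\Phi|$. The chain rule gives
$$-cb\le F_e'\le ca,\qquad|F_e''|\le c'(a+b)^2 .$$
By Proposition~\ref{PRO_channel}(b) and the choice of $\eta$, we have $[X_F,A]\le c+c'$ on $E_e$. This bound does not depend on $e$, so Proposition~\ref{PRO_limit}(a) applies.
\end{proof}

\subsection{Proof of Theorem \ref{TH_main}}

\begin{proof}
For $j\in J$, the measure $\mu_{\phi_j}$ is the unit mass at the label $j$. Apply Proposition~\ref{PRO_upper} to the product plan $\mu_{\psi_0}\otimes\mu_{\psi_1}$ and use (\ref{EQ_convex}). This gives $\T(\phi_j,\phi_k)\le d(j,k)$, the upper bounds in (\ref{EQ_out}) and (\ref{EQ_in}), and $\bar\rho\le\sup d$.

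Next, apply Proposition~\ref{PRO_lower}(a) with $h=d(j,\cdot)$ and Proposition~\ref{PRO_lower}(b) with $h=d(\cdot,j)$, both extended linearly from $J$. In both cases $q_h(\phi_j)=0$ and
$$q_h(\psi)\ge\sum_{k\in J}h(k)|\langle\phi_k,\psi\rangle|^2 .$$
This gives the lower bounds in (\ref{EQ_out}) and (\ref{EQ_in}). Taking $\psi=\phi_k$ proves (\ref{EQ_exact}), and then $\bar\rho=\sup d$.

Suppose that $d$ is symmetric. Then $-h$ is admissible whenever $h$ is, so $a=b$ in (\ref{EQ_parameters}), and we may take every $\Gamma_e$ purely imaginary. The matrix $D_e-\ii\Gamma_e$ is then real symmetric, and is diagonalized by a real orthogonal matrix. The basis in (\ref{EQ_block}) can thus be made of real combinations of the $\phi_k$. The same is then true of all the $p_n$ and $w_n$, so $(A,B)$ is real. Conversely, a real pair has a symmetric $d$ by Proposition~\ref{PRO_symmetric}.
\end{proof}

\subsection{The small time reachable sets}

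\begin{thm}\label{TH_reach}
For the system of Section~\ref{SEC_model}, $\T(\psi_0,\psi_1)=0$ if and only if there is a transport plan from $\mu_{\psi_0}$ to $\mu_{\psi_1}$ supported in $\{(x,y):d(x,y)=0\}$.
\end{thm}

\begin{proof}
The condition is sufficient by Proposition~\ref{PRO_upper}. Conversely, assume $\T(\psi_0,\psi_1)=0$. Let $S,S'\subset\Sigma$ be finite and nonempty, with $d>0$ on $S\times S'$.

For $(x,y)\in S\times S'$, choose an admissible $h_{xy}$ with $h_{xy}(x)<h_{xy}(y)$. Choose also a smooth nondecreasing $\chi_{xy}:\mathbf R\to[0,1]$ that equals $0$ at $h_{xy}(x)$ and $1$ at $h_{xy}(y)$. The function
$$F=1-\prod_{y\in S'}\Big(1-\prod_{x\in S}\chi_{xy}\circ h_{xy}\Big)$$
takes values in $[0,1]$, vanishes on $S$ and equals $1$ on $S'$. It is of the form required in Proposition~\ref{PRO_lower}(c). Therefore
$$\mu_{\psi_1}(S')\le q_F(\psi_1)\le q_F(\psi_0)\le1-\mu_{\psi_0}(S),$$
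and Theorem~\ref{TH_Strassen} provides the plan.
\end{proof}

In the simplest asymmetric case, small time reachability is the stochastic order on the distributions of one observable.

\begin{corollary}
Let $A$ be as in Assumption~\ref{ASS_1} and unbounded, and let $0<L<+\infty$. There are a skew-adjoint trace class $B$ and a self-adjoint $X$, with $0\le X\le1$, $X\phi_1=0$ and $X\phi_2=\phi_2$, such that
$$\rho=0,\qquad\T(\phi_2,\phi_1)=\bar\rho=L,$$
and such that the small time reachable set from any $\psi_0\in\SH$ is
$$\{\psi\in\SH:\|\Pi_s\psi\|\ge\|\Pi_s\psi_0\|\mbox{ for all }s\in[0,1]\}.$$
Here $\Pi_s$ is the spectral projection of $X$ on $[s,1]$.
\end{corollary}

\begin{proof}
Take $J=\{1,2\}$, $d(1,2)=0$ and $d(2,1)=L$. The three times are given by Theorem~\ref{TH_main}. Identify $x\in\Sigma$ with its coordinate $x_2\in\mathbf Q\cap[0,1]$, and set $X=\sum_xxP_x$. Then $d(x,y)=L\max(x-y,0)$, which vanishes exactly when $x\le y$. By Theorem~\ref{TH_Strassen}, a plan from $\mu_{\psi_0}$ to $\mu_\psi$ supported in $\{x\le y\}$ exists if and only if $\mu_\psi([s,1])\ge\mu_{\psi_0}([s,1])$ for all $s$. We conclude with Theorem~\ref{TH_reach}.
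\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

For a drift with a basis of eigenvectors, unboundedness alone is enough for some control operator to give $\rho=0$, so the necessary condition on $A$ found in \cite{BCC} is sharp. A zero temporal diameter implies approximate controllability in small time when the pair is real. For general pairs it gives no bound on the time needed to return to $\phi_1$. Outside a reserved set of levels with unbounded energies, every quasi-distance occurs as the table of minimal times between eigenstates.

\subsection{Future Works}

Our construction uses the reserved levels to build the channels and the sectors. We do not know which quasi-distances occur when $J=\mathbf N$. We also do not know whether $\rho=0<\bar\rho$ is possible when $B$ is the multiplication by a potential. Proposition~\ref{PRO_symmetric} suggests looking among drifts that break time reversal symmetry, such as magnetic or third order operators.

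\end{document}
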